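\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.1cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{The computational content of the Br\o ndsted--Rockafellar theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the Br\o ndsted--Rockafellar theorem fails computably in every infinite-dimensional computable Banach space: some nonnegative computable Lipschitz convex functional has no computable subgradient of norm less than one at any computable point. If the space is reflexive, the functional can be chosen so that only high oracles compute points of slope less than one. In $c_0$, $\ell^1$, $L^1[0,1]$ and $C[0,1]$ such points can be made to solve the halting problem. In superreflexive spaces they cannot. It follows that the theorem for Lipschitz functionals on $\ell^2$, with strict tolerance and with subgradients coded as functionals, is incomparable with weak K\H onig's lemma, and so is equivalent to none of the five standard systems of reverse mathematics.
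\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction, main results and earlier work}

\subsection{Motivation and summary of results}
The following theorem turns an approximate minimizer into an almost critical point.

\begin{theorem*}[Br\o ndsted--Rockafellar \cite{BR}]
Let $\Phi$ be a proper lower semicontinuous convex functional on a real Banach space $X$, let $\varepsilon,\lambda>0$, and suppose that $\Phi(u)\le\inf\Phi+\varepsilon$. Then some $\hat u\in X$ and $\xi\in\partial\Phi(\hat u)$ satisfy
\[
(a)\ \ \|u-\hat u\|\le\lambda\qquad (b)\ \ \Phi(\hat u)\le\Phi(u)\qquad (c)\ \ \|\xi\|\le\varepsilon/\lambda .
\]
\end{theorem*}
\noindent
In Hilbert spaces, Carlier \cite[Theorem 4.1]{C} showed that one can take
\begin{equation}\label{formula}
\hat u=\Big(\mathrm{id}+\frac{\lambda^2}{\varepsilon}\partial\Phi\Big)^{-1}(u),\qquad \xi=\frac{\varepsilon}{\lambda^2}(u-\hat u).
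\end{equation}
Dom\'inguez Corella and Villegas-Acu\~na \cite{DV} proved that proximal points, when they exist, play the same role in any geodesic space. They present their result as a remedy for the nonconstructive character of the theorem, and point to constructive mathematics and computable analysis. A proximal point is, however, itself the exact solution of a minimization problem. So the question behind \cite{DV} remains: \emph{can some pair $(\hat u,\xi)$ be computed from the data, by any method at all?}
\smallbreak\noindent
There is reason to expect that it can. Noncomputability in functional analysis often concerns exact solutions and disappears once a tolerance is allowed. Norm-preserving Hahn--Banach extensions may be noncomputable \cite{MNS}, whereas Bishop \cite{B} proved an approximate extension theorem constructively. Computable nonexpansive maps of the unit ball of $\ell^2$ may have no computable fixed point \cite{N}, whereas approximate fixed points are found by search. In the Br\o ndsted--Rockafellar theorem the tolerance is built in.
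\smallbreak\noindent
The closest earlier work is that of Fern\'andez-Duque, Shafer and Yokoyama \cite{FSY}. They showed that Ekeland's principle for continuous functions on complete separable metric spaces is equivalent to arithmetical comprehension, and thus has the strength of the halting problem; see also \cite{Br} for Ekeland's principle in constructive mathematics. That equivalence does not settle the case of convex functionals on a given Banach space, where the answer turns out to depend on the geometry of the space. Our contributions, all for Lipschitz convex functionals, are the following.
\begin{itemize}
\item[(1)] \textbf{A negative answer.} Computable data always admit a computable pair $(\hat u,\xi)$ if and only if the space is finite-dimensional (Theorem~\ref{T1}). Enlarging the constants in $(a)$--$(c)$ does not help.
\smallbreak
\item[(2)] \textbf{Lower bounds.} In infinite-dimensional reflexive spaces, finding $\hat u$ alone can require a function that outgrows all computable functions (Theorem~\ref{T2}). In the classical nonreflexive spaces it can require the halting problem (Theorem~\ref{T3}).
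\smallbreak
\item[(3)] \textbf{An upper bound.} In superreflexive spaces the halting problem is never required (Theorem~\ref{T4}), although the point in \eqref{formula} can encode it.
\smallbreak
\item[(4)] \textbf{Consequences.} The theorem in $\ell^2$ lies outside the five standard systems of reverse mathematics. The Bishop--Phelps theorem fails computably in a renorming of $\ell^2$. In superreflexive spaces, a linear error bound guarantees a computable minimizer.
\end{itemize}
Statements and examples occupy the rest of this section. Section~\ref{S2} contains the main construction and Section~\ref{S3} the remaining proofs.

\subsection{The theorems and some remarks}\label{Main}

\subsubsection{The setting}
We use the standard notions of computable analysis \cite{PR}. A \emph{computable Banach space} is a real Banach space $X$ together with a sequence whose span is dense, such that the norms of the finite rational linear combinations of this sequence are uniformly computable reals. We call these combinations \emph{rational vectors}, and list them effectively as $x_1,x_2,\dots$.
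\smallbreak\noindent
An oracle $Z$ \emph{computes} a point $u\in X$ if it computes a function $k$ with $\|u-x_{k(n)}\|\le2^{-n}$ for all $n\ge0$. It computes a Lipschitz functional $F:X\to\R$ if it computes the reals $F(x_k)$ uniformly in $k$. This applies in particular to $\xi\in X^*$, whose norm is not required to be computed. \emph{Computable} means computed without an oracle, and \emph{c.e.} means computably enumerable. An oracle is \emph{high} if it computes a function that eventually dominates every computable function $\N\to\N$. By Martin's theorem \cite{M}, this is equivalent to $Z'\ge_T\emptyset''$. All results below hold, with the same proofs, relative to any fixed oracle.
\smallbreak\noindent
For a Lipschitz convex $\Phi$, the slope is $|\partial\Phi|(u)=\min\{\|\xi\|:\xi\in\partial\Phi(u)\}$. A \emph{problem} on $X$ consists of a Lipschitz convex $\Phi:X\to\R$, a point $u$ and rationals $\varepsilon,\lambda>0$ satisfying the strict inequality
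\[
\Phi(u)<\inf\Phi+\varepsilon .
\]
It is computable if $\Phi$ and $u$ are. A \emph{solution} is a pair $(\hat u,\xi)\in\gph\partial\Phi$ satisfying $(a)$--$(c)$.

\subsubsection{Lower bounds}

\begin{theorem}\label{T1}
Let $X$ be a computable Banach space.
\begin{itemize}
\item[$(i)$] If $\dim X<\infty$, every computable problem on $X$ has a computable solution.
\item[$(ii)$] If $\dim X=\infty$, there is a computable Lipschitz convex $\Phi:X\to[0,\infty)$ such that $\|\xi\|\ge1$ whenever $v\in X$ and $\xi\in\partial\Phi(v)$ are both computable.
\end{itemize}
\end{theorem}
\noindent
In case $(ii)$, no problem for $\Phi$ with $\lambda>\varepsilon$ has a computable solution. In reflexive spaces the obstruction lies already in the point, and it persists when the optimal value is known.

\begin{theorem}\label{T2}
Let $X$ be an infinite-dimensional reflexive computable Banach space and let $\eta>0$. There is a computable $(1+\eta)$-Lipschitz convex $\Phi:X\to\R$ with $\inf\Phi=0$ such that every oracle computing a point $v$ with $|\partial\Phi|(v)<1$ is high. In particular,
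\[
1\le|\partial\Phi|(v)\le1+\eta\qquad\text{at every computable }v\in X.
\]
\end{theorem}
\noindent
Following the characterization of reflexivity in \cite{J}, we call a pair of bounded sequences $(z_t)$ in $X$ and $(f_s)$ in $X^*$ a \emph{James system} if $f_s\to0$ weak$^*$ and $\inf_{s\le t}f_s(z_t)>0$. It is computable if both sequences are uniformly computable.

\begin{theorem}\label{T3}
Let $X$ be a computable Banach space with a computable James system, for instance $c_0$, $\ell^1$, $L^1[0,1]$ or $C[0,1]$. There is a computable Lipschitz convex $\Phi:X\to[0,\infty)$ with exactly one point of slope less than $1$, and every oracle computing this point computes the halting set.
\end{theorem}

\begin{remark}
There is no conflict with \cite{C,DV}, whose estimates start from a given proximal point. Theorem~\ref{T2} shows that no computable construction can take the place of that point, even in $\ell^2$. It therefore rules out a proof of the Br\o ndsted--Rockafellar theorem in any constructive system whose existence proofs yield programs.
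\end{remark}

\subsubsection{An upper bound}
A \emph{selector} of a sequence of sets $S_n\subseteq\N$ is a function $g$ with $g(n)\in S_n$ for all $n$.

\begin{theorem}\label{T4}
Let $X$ be a superreflexive computable Banach space, and let $(S_n)$ be any sequence of subsets of $\N$ with no computable selector. Then every computable problem on $X$ has a solution that is computed by an oracle computing no selector of $(S_n)$.
\end{theorem}
\noindent
Taking singletons, one can avoid any prescribed noncomputable set, such as the halting set. One can also avoid all \emph{diagonally noncomputable} functions, that is, all $g$ such that $g(n)$ differs from the output of the $n$th program on input $n$ whenever that program halts.

\begin{remark}
Every separable nonreflexive space has a James system (Subsection~\ref{Ex}). So Theorem~\ref{T3} applies to it relative to a suitable oracle, and the relativized Theorem~\ref{T4} fails there. Superreflexivity is therefore the weakest hypothesis for the latter that is inherited by finitely representable spaces. We do not determine which other reflexive spaces satisfy its conclusion. We also leave open whether the computability of $\xi$ can be dropped from Theorem~\ref{T1}$(ii)$ in nonreflexive spaces without a computable James system.
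\end{remark}

\subsection{Three consequences}\label{Cons}

\subsubsection{Reverse mathematics}
Most classical theorems whose strength has been determined are provable in $\mathsf{RCA}_0$ or equivalent over it to one of $\mathsf{WKL}_0$, $\mathsf{ACA}_0$, $\mathsf{ATR}_0$ and $\Pi^1_1\text{-}\mathsf{CA}_0$; see \cite{S}. Let $\mathsf{BR}(\ell^2)$ be the statement that every problem on $\ell^2$ has a solution. Here $\Phi$ and $\xi$ are coded by a Lipschitz constant and their values at rational vectors. The hypothesis of a problem is read as follows: for some rational $\varepsilon'<\varepsilon$, one has $\Phi(u)\le\Phi(x_k)+\varepsilon'$ for all $k$.

\begin{proposition}\label{P1}
There is an $\omega$-model of $\mathsf{WKL}_0$ in which $\mathsf{BR}(\ell^2)$ fails. There is also an $\omega$-model of $\mathsf{RCA}_0+\mathsf{BR}(\ell^2)$ containing no diagonally noncomputable function, in which $\mathsf{WKL}_0$ therefore fails. Hence $\mathsf{BR}(\ell^2)$ is equivalent to none of the five systems.
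\end{proposition}
\noindent
A precedent for this behavior in measure theory is the regularity of Lebesgue measure on $G_\delta$ sets \cite{DS,CGM}.

\subsubsection{The Bishop--Phelps theorem}
Norm-attaining functionals are dense in the dual of every Banach space \cite{BP}. This becomes false if the norm must be attained at a computable point.

\begin{proposition}\label{P2}
There are a computable Banach space $Y$ isomorphic to $\ell^2$ and a norm-open subset of $Y^*$, containing a computable functional, no element of which attains its norm at a computable point.
\end{proposition}

\subsubsection{Error bounds}
The upper bound also yields a positive result.

\begin{proposition}\label{P3}
Let $X$ be a superreflexive computable Banach space and $\Phi$ a computable Lipschitz convex functional that has a minimizer. Suppose that, for some $\kappa>0$,
\[
\Phi(v)\ge\min\Phi+\kappa\dist(v,\argmin\Phi)\qquad\forall v\in X.
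\]
Then $\min\Phi$ is a computable real and $\Phi$ has a computable minimizer.
\end{proposition}
\noindent
The functional constructed for Theorem~\ref{T3} satisfies such a bound, so the conclusion is false in $c_0$ and $\ell^1$.

\subsection{Some examples}\label{Ex}
Throughout the paper, $a(1),a(2),\dots$ is a computable injective enumeration of the halting set, viewed as a set of positive integers, and
\begin{equation}\label{specker}
\delta_t:=2^{-a(t)},\qquad m:=\sum_t\delta_t\le1 .
\end{equation}
As in Specker's example \cite{Sp}, an oracle computing $m$ or $\sum_t\delta_t^2$ can bound the tails of the series, and so computes the halting set.

\subsubsection{A noncomputable proximal point}
The vector $\zeta=(\delta_t)_t\in\ell^2$ defines a computable functional. Take $\Phi(v)=\max\{0,1+\langle\zeta,v\rangle\}$, $u=0$, $\varepsilon=2$ and $\lambda=1$. Formula \eqref{formula} gives $\hat u=-\zeta/2$, which computes the halting set. This is just the familiar noncomputability of the Riesz representation. It says nothing about the theorem itself, because $(0,\langle\zeta,\cdot\rangle)$ is a computable solution. The difficulty in Theorem~\ref{T2} is to exclude all solutions at once, and Theorem~\ref{T4} shows that in $\ell^2$ this cannot be done by coding a noncomputable set.

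\subsubsection{A geodesic space}
The interval $[0,m]$, with the rationals in $[0,m)$ as dense sequence, is a computable complete geodesic space. The convex function $\Phi(v)=-v$ has metric slope $1$ except at $m$. So Theorem~\ref{T4} has no analogue in general $\operatorname{CAT}(0)$ spaces.

\subsubsection{James systems}
The following systems are computable for the usual presentations.
\begin{itemize}
\item In $c_0$: $z_t=\mathbf 1_{\{1,\dots,t\}}$ and $f_s(v)=v(s)$.
\item In $\ell^1$: $z_t=\mathbf 1_{\{t\}}$ and $f_s(v)=\sum_{i\ge s}v(i)$.
\item In $L^1[0,1]$: $z_t=t\mathbf 1_{[0,1/t]}$ and $f_s(v)=\int_0^{1/s}v$.
\item In $C[0,1]$: $z_t(r)=\min\{1,tr\}$ and $f_s(v)=v(1/s)-v(0)$.
\end{itemize}
In any nonreflexive space with dense sequence $(x_k)$, choose $x^{**}\in B_{X^{**}}$ with $\dist(x^{**},X)>\theta>0$. There is $f_s\in B_{X^*}$ vanishing on $x_1,\dots,x_s$ with $x^{**}(f_s)>\theta$. Goldstine's theorem then gives $z_t\in B_X$ with $f_s(z_t)>\theta$ for $s\le t$. This is a James system.

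\section{The main construction}\label{S2}
We build a compact convex set whose support points are hard to compute, but whose distance function is within a factor $1+\eta$ of a computable convex functional. It is an effective counterpart of the convex sets without support points in incomplete normed spaces \cite{BT,F}. The role of the incomplete space is played by the computable points.

\subsection{Preliminaries}
Affine functions are understood to be continuous, and $A'\in X^*$ denotes the linear part of $A$. We give them the topology of pointwise convergence. If $\Phi$ is $L$-Lipschitz and $A\le\Phi$, then $\|A'\|\le L$. The first lemma is an effective form of Mazur's theorem on points of differentiability.

\begin{lemma}\label{L1}
Let $\Phi$ be a computable Lipschitz convex functional on a computable Banach space. There is a uniformly computable sequence $(A_j)$ of affine minorants of $\Phi$ that is dense in the set of all affine minorants. Moreover, an index of $(A_j+A_l)/2$ in the sequence can be computed from $j$ and $l$.
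\end{lemma}

\begin{proof}
Let $L$ be a rational Lipschitz constant. For a rational vector $w$ and a rational $h>0$, the function
\[
\Delta_{w,h}(y):=\frac{\Phi(y+hw)+\Phi(y-hw)-2\Phi(y)}{h}
\]
is computable and $4L/h$-Lipschitz. A convex function on a line is differentiable on a dense set, so every open ball contains a point at which $\Delta_{w,h}\to0$ as $h\to0$. Given a rational ball, $w$ and $n$, a search therefore produces $h$ and an arbitrarily small closed rational ball inside it on which $\Delta_{w,h}<2^{-n}$.

Treating all pairs $(w,n)$ in turn, we get nested balls that shrink effectively to a point $y$. For $\psi\in\partial\Phi(y)$, the number $\psi(w)$ lies between the backward and forward difference quotients at $y$, and these differ by less than $2^{-n}$ for the step $h$ found. So $\psi$ is unique, and the tangent function $\Phi(y)+\psi(\cdot-y)$ is computable, uniformly in the initial ball. The supremum of these tangent functions is $L$-Lipschitz and agrees with $\Phi$ on a dense set, so it equals $\Phi$.

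Let $(A_j)$ list their rational convex combinations minus nonnegative rational constants. Its closure is convex. If an affine minorant $A$ lay outside the closure, separation in $(X^*,w^*)\times\R$ would give $x\in X$ and $\tau\in\R$ with
\[
A'(x)+\tau A(0)>\sup_j\big(A_j'(x)+\tau A_j(0)\big).
\]
Since constants may be subtracted, $\tau\ge0$. Since $A_j(0)\le\Phi(0)$, the inequality survives a small increase of $\tau$, so we may assume $\tau>0$. Then $A(x/\tau)>\Phi(x/\tau)$, which is impossible.
\end{proof}
\noindent
For the rest of this section, $X$ is an infinite-dimensional computable Banach space. Applying Lemma~\ref{L1} to the norm and taking linear parts, we fix a uniformly computable weak$^*$ dense sequence $(\varphi_s)_{s\ge1}$ in $B_{X^*}$. We arrange that each term occurs infinitely often.

\begin{lemma}\label{L2}
There are uniformly computable sequences $(v_t)_{t\ge1}$ in $X$ and $(v_t^*)_{t\ge1}$ in $X^*$ such that $\|v_t\|\le1$, $\|v_t^*\|\le2$, $v_t^*(v_t)=1$, and
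\begin{equation}\label{biorth}
|\varphi_s(v_t)|,\quad |v_s^*(v_t)|,\quad |v_t^*(v_s)|,\quad |v_t^*(x_k)|\ <\ 4^{-t}\qquad\text{for }s<t,\ k\le t.
\end{equation}
If $X$ is reflexive, then $v_t\to0$ weakly.
\end{lemma}

\begin{proof}
At step $t$, let $E$ be the span of $x_1,\dots,x_t,v_1,\dots,v_{t-1}$. Let $N$ be the common kernel of the $\varphi_s$ and $v_s^*$ with $s<t$. Since $E$ is finite-dimensional and $\dim N>\dim E$, the Krein--Krasnosel'skii--Milman lemma \cite[Lemma 2.c.8]{LT} gives a unit vector $v\in N$ with $\dist(v,E)=1$. Some $\varphi\in B_{X^*}$ vanishes on $E$ and has $\varphi(v)=1$.

Approximating $\frac34v$ and $\varphi$, we obtain a rational vector $v_t$ and an index $j$ with the following properties: $\|v_t\|<1$, the first two inequalities in \eqref{biorth} hold, $\varphi_j(v_t)>\frac12$, and $|\varphi_j|<4^{-t}/2$ on the listed generators of $E$. These are finitely many strict inequalities, so a search finds such a pair. Put $v_t^*=\varphi_j/\varphi_j(v_t)$.

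If $X$ is reflexive, the span of the $\varphi_s$ is norm dense in $X^*$. The last assertion then follows from \eqref{biorth}.
\end{proof}

\subsection{The compact convex set}

\begin{proposition}\label{core}
Let $\eta\in(0,1]$ be rational. There are a compact convex symmetric set $C\subseteq X$ and a computable even $(1+\eta)$-Lipschitz convex functional $\Theta$ with the following properties.
\begin{itemize}
\item[$(i)$] $\dist(\cdot,C)\le\Theta\le(1+\eta)\dist(\cdot,C)$.
\item[$(ii)$] Suppose that $\xi\in X^*\setminus\{0\}$ satisfies $\xi(v_t)\to0$ and attains its maximum over $C$ at $y$. Then, for any rational vector $d$ and any $\tau\in\R$, every oracle computing $y+\tau d$ is high.
\end{itemize}
\end{proposition}
\noindent
The set $C$ will be a sum of segments. Each program contributes a new segment whenever it completes a further computation. Long segments may thus appear arbitrarily late, which makes support points hard to compute. On the other hand, at any moment each of these contributors has at most one long segment outstanding. A small correction of a functional makes it almost annihilate all outstanding segments, and this makes $\Theta$ computable.

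\begin{proof}
\emph{Step 1: a schedule.} We assign recursively to each integer $t\ge1$ a \emph{color} $c(t)\ge1$. Let $i$ be the exponent of $2$ in $t$. Put $c(t)=i$ if both of the following hold:
\begin{itemize}
\item $i=2^j3^k$ for some $j,k\ge1$;
\item the $j$th program, run on the largest earlier integer of color $i$ (on $0$ if there is none), halts within $t$ steps with output at most $t$.
\end{itemize}
Otherwise put $c(t)=1$. Let $b(t)$ be the largest $t'<t$ with $c(t')=c(t)$, or $0$ if there is none. The functions $b$ and $c$ are computable, $c(t)\le t$, and the map $t\mapsto(c(t),b(t))$ is injective. If the $j$th program computes a total function $f$, then for every $k$ the color $2^j3^k$ is taken at infinitely many integers $t_1<t_2<\cdots$, and
\begin{equation}\label{gaps}
t_{l+1}\ge f(t_l)\qquad\forall l\ge1.
\end{equation}

\smallbreak\noindent
\emph{Step 2: the set.} Put $e_i=x_k/(1+\|x_k\|)$ if $i=2^j3^k$ with $j,k\ge1$, and $e_i=0$ otherwise. Then $\|e_i\|\le1$, and \eqref{biorth} gives $|v_t^*(e_i)|<4^{-t}$ for $i\le t$. Define
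\[
\sigma_t:=\eta\,2^{-c(t)-1},\qquad \rho_t:=2^{-c(t)-b(t)},\qquad w_t:=v_t+\sigma_te_{c(t)} .
\]
We have $\|w_t\|\le2$. The injectivity in Step 1 gives
\begin{equation}\label{sums}
\sum_t\rho_t\le2,\qquad\sum_{b(t)>s}\rho_t\le2^{-s},\qquad\sum_{c(t)>s}\rho_t\le2^{1-s}.
\end{equation}
Let
\[
C:=\Big\{\sum_t\beta_t\rho_tw_t:\ |\beta_t|\le1\Big\},\qquad h(\xi):=\max_C\xi=\sum_t\rho_t|\xi(w_t)| ,
\]
and define $C_s$ and $h_s$ by restricting the sums to $t\le s$. The set $C$ is compact, convex and symmetric. The function $h$ is weak$^*$ continuous on $B_{X^*}$, and $\dist(\cdot,C_s)$ decreases to $\dist(\cdot,C)$.

\smallbreak\noindent
\emph{Step 3: corrected functionals.} For $s\ge1$, let
\[
P_s:=\{t>s:\ b(t)\le s,\ c(t)\le s\},\qquad
\zeta_s:=\sum_{t\in P_s}\sigma_t\,\varphi_s(e_{c(t)})\,v_t^*,\qquad \psi_s:=\varphi_s-\zeta_s .
\]
The set $P_s$ contains at most one integer of each color. Hence $\sum_{t\in P_s}\sigma_t\le\eta/2$, and so $\|\zeta_s\|\le\eta$ and $\|\psi_s\|\le1+\eta$. Membership in $P_s$ is decidable and $|v_t^*(x_k)|<4^{-t}$ for $t\ge k$, so the $\zeta_s$ are uniformly computable. By \eqref{biorth},
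\begin{equation}\label{zsmall}
|\zeta_s(x_k)|,\ \ |\zeta_s(v_k)|,\ \ |\zeta_s(e_k)|\ \le\ \tfrac12\,4^{-s}\qquad\text{for }k\le s.
\end{equation}
In particular $\zeta_s\to0$ weak$^*$. We claim that
\begin{equation}\label{hbound}
h(\psi_s)\le h_s(\varphi_s)+16\cdot2^{-s}.
\end{equation}
There are three kinds of terms.
\begin{itemize}
\item If $t\le s$, then $c(t)\le s$, and \eqref{zsmall} gives $|\psi_s(w_t)|\le|\varphi_s(w_t)|+4^{-s}$.
\item If $t\in P_s$, write
\[
\psi_s(w_t)=\varphi_s(v_t)+\big[\sigma_t\varphi_s(e_{c(t)})-\zeta_s(v_t)\big]-\sigma_t\zeta_s(e_{c(t)}).
\]
Since $v_t^*(v_t)=1$, the term of index $t$ cancels in the bracket. By \eqref{biorth}, what remains of the bracket has modulus at most $\frac12 4^{-s}$. Hence $|\psi_s(w_t)|\le2\cdot4^{-s}$.
\item For the other $t$ we have $|\psi_s(w_t)|\le4$. By \eqref{sums}, their weights $\rho_t$ add up to at most $3\cdot2^{-s}$.
\end{itemize}
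Summing gives $h(\psi_s)\le h_s(\varphi_s)+4\cdot4^{-s}+12\cdot2^{-s}$, which proves \eqref{hbound}.

\smallbreak\noindent
\emph{Step 4: the functional and property $(i)$.} Set
\[
T_s(x):=|\psi_s(x)|-h_s(\varphi_s)-16\cdot2^{-s},\qquad\Theta:=\sup_sT_s .
\]
Each $T_s$ is even, convex and $(1+\eta)$-Lipschitz, and is nonpositive on $C$ by \eqref{hbound}. So $\Theta$ has the same properties, and $\Theta\le(1+\eta)\dist(\cdot,C)$.

Given $\xi\in B_{X^*}$, choose $s_n\to\infty$ with $\varphi_{s_n}\to\xi$ weak$^*$. Since $h_s\le h$ and $\zeta_s\to0$ weak$^*$, we get $\Theta(x)\ge\xi(x)-h(\xi)$. The supremum of the right side over $\xi\in B_{X^*}$ is $\dist(x,C)$. This proves $(i)$.

\smallbreak\noindent
\emph{Step 5: $\Theta$ is computable.} For $s\ge n\ge k$, estimate \eqref{zsmall} gives
\[
T_s(x_k)\le|\varphi_s(x_k)|-h_n(\varphi_s)\le\dist(x_k,C_n).
\]
Therefore, for $n\ge k$,
\[
\max_{s\le n}T_s(x_k)\ \le\ \Theta(x_k)\ \le\ \max\Big\{\max_{s\le n}T_s(x_k),\ \dist(x_k,C_n)\Big\}.
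\]
Both bounds are computable uniformly in $k$ and $n$, because the distance is a minimum over $[-1,1]^n$. Both converge to $\Theta(x_k)$, because $\dist(x_k,C_n)\to\dist(x_k,C)\le\Theta(x_k)$. To compute $\Theta(x_k)$, increase $n$ until the two bounds are close.

\smallbreak\noindent
\emph{Step 6: property $(ii)$.} Write $y=\sum_t\beta_t\rho_tw_t$ with $|\beta_t|\le1$, and put $u=y+\tau d$. Since $\xi(y)=h(\xi)$, we have $|\beta_t|=1$ whenever $\xi(w_t)\ne0$. Moreover,
\[
|v_t^*(y)-\beta_t\rho_t|\le\sum_{r\ne t}\rho_r|v_t^*(v_r)|+\sum_{c(r)\le t}\rho_r\sigma_r|v_t^*(e_{c(r)})|+2\sum_{c(r)>t}\rho_r\sigma_r\le4\cdot4^{-t}
\]
by \eqref{biorth} and \eqref{sums}. Since $|v_t^*(d)|<4^{-t}$ for large $t$, it follows that
\begin{equation}\label{coord}
v_t^*(u)=\beta_t\rho_t+O(4^{-t}).
\end{equation}
Let $Z$ compute $u$. Then $Z$ computes a nondecreasing function $D$ such that, for each $n$, some $x_k$ with $k\le D(n)$ satisfies $\|u-x_k\|\le4^{-n}$. By \eqref{biorth},
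\begin{equation}\label{modulus}
t\ge D(b(t))\quad\Longrightarrow\quad|v_t^*(u)|\le4^{-t}+2\cdot4^{-b(t)}\le3\cdot4^{-b(t)}.
\end{equation}

Let $f$ be a nondecreasing computable function, computed by the $j$th program. Choose $k$ with $\xi(x_k)\ne0$, and let $t_1<t_2<\cdots$ be the integers of color $i=2^j3^k$. Along this sequence,
\[
\xi(w_t)\longrightarrow\eta\,2^{-i-1}\xi(e_i)\ne0,
\]
so eventually $|\beta_t|=1$. Also $\rho_t=2^{-i-b(t)}\ge2^{-i-t}$, so \eqref{coord} eventually gives $|v_t^*(u)|\ge2^{-i-1-b(t)}$. Since $b(t_{l+1})=t_l\to\infty$, this eventually exceeds $3\cdot4^{-b(t)}$. By \eqref{modulus},
\[
D(t_l)>t_{l+1}\qquad\text{for all large }l.
\]
For such $l$ and $t_l\le n<t_{l+1}$, we conclude from \eqref{gaps} that
\[
D(D(n))\ge D(t_{l+1})>t_{l+2}\ge f(t_{l+1})\ge f(n).
\]
The function $D\circ D$ does not depend on $f$. It therefore eventually dominates every computable function, and $Z$ is high.
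\end{proof}

\section{Proofs of the results in Subsections \ref{Main} and \ref{Cons}}\label{S3}
We begin with an observation about an arbitrary problem. If $u$ minimizes $\Phi$, then $(u,0)$ is a solution. Otherwise the set
\begin{equation}\label{O}
O:=\big\{(v,\xi)\in\gph\partial\Phi:\ \|v-u\|<\lambda,\ \Phi(v)<\Phi(u),\ \|\xi\|<\varepsilon/\lambda\big\}
\end{equation}
is nonempty. Indeed, put $\varepsilon'=\Phi(u)-\inf\Phi<\varepsilon$ and choose $\lambda'\in(0,\lambda)$ with $\varepsilon'/\lambda'<\varepsilon/\lambda$. By convexity there is $u'$ with $\|u'-u\|<\lambda-\lambda'$ and $\Phi(u')<\Phi(u)$. The classical theorem, applied to $u',\varepsilon',\lambda'$, gives a point of $O$. The set $O$ consists of solutions, and it is relatively open in $\gph\partial\Phi$ for the norm topology of $X\times X^*$.

\subsection{Proof of Theorem \ref{T2}}\label{pfT2}
We may assume that $\eta\le1$ is rational. Take $\Theta$ and $C$ from Proposition~\ref{core}, fix a rational vector $d\ne0$, and define
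\begin{equation}\label{Phi}
\Phi(v):=\min_{\tau\in\R}\big\{\Theta(v-\tau d)+\log(1+\exp\tau)\big\}.
\end{equation}
Since $\Theta(v-\tau d)\ge|\tau|\|d\|-\|v\|-4$, the minimum is attained in an interval that can be computed from $v$. So $\Phi$ is computable. It is also convex, $(1+\eta)$-Lipschitz and nonnegative. Since $\Phi(\tau d)\le\log(1+\exp\tau)$, we have $\inf\Phi=0$.

Let $\xi\in\partial\Phi(v)$ with $\|\xi\|<1$. Let $\tau$ attain the minimum in \eqref{Phi}, and put $y=v-\tau d$. For all $z\in X$ and $r\in\R$,
\[
\Theta(z)+\log(1+\exp r)\ge\Phi(z+rd)\ge\Theta(y)+\log(1+\exp\tau)+\xi(z-y)+(r-\tau)\xi(d).
\]
Taking $z=y$ shows that $\xi(d)$ is the derivative of $\log(1+\exp r)$ at $r=\tau$. Hence $\xi\ne0$. Taking $r=\tau$ and $z\in C$ gives
\[
\dist(y,C)\le\Theta(y)\le\xi(y-z)\qquad\forall z\in C.
\]
Thus $\dist(y,C)\le\|\xi\|\dist(y,C)$, so $y\in C$, and $\xi$ attains its maximum over $C$ at $y$. Without using reflexivity, Proposition~\ref{core}$(ii)$ now gives
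\begin{equation}\label{key}
\xi\in\partial\Phi(v),\quad\|\xi\|<1,\quad\xi(v_t)\to0\quad\Longrightarrow\quad\text{every oracle computing $v$ is high.}
\end{equation}
If $X$ is reflexive, the third hypothesis is automatic by Lemma~\ref{L2}. \hfill$\square$

\subsection{Proof of Theorem \ref{T3}}
After scaling, we may assume that $\|z_t\|\le1$, that $f_s(z_t)\ge2$ for $s\le t$, and that $\|f_s\|\le M$ for some integer $M$. Since $f_s\to0$ weak$^*$, we may pass to a computable subsequence of indices, found by search, so that also
\[
|f_s(x_k)|<2^{-s}\quad(k\le s),\qquad|f_s(z_t)|<2^{-s}\quad(t<s).
\]
With the notation of \eqref{specker}, put $y_s=\sum_{t<s}\delta_tz_t$, $m_s=\sum_{t<s}\delta_t$ and $y=\lim y_s$. Then
\begin{equation}\label{twosided}
\|y-y_s\|\le m-m_s,\qquad f_s(y-y_s)\ge2(m-m_s).
\end{equation}
Define
\[
Q_s(x):=\|x-y_s\|+1-m_s,\qquad R_s(x):=Q_s(x)-f_s(x-y_s),\qquad\Phi:=\sup_sR_s .
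\]
By \eqref{twosided}, $R_s(y)\le1-m$ for all $s$. So $\Phi$ is finite, convex and $(1+M)$-Lipschitz. The sequence $Q_s(x)$ is nonincreasing with limit $\|x-y\|+1-m$, and $f_s(x-y_s)\to0$. Hence
\[
\Phi(y)=1-m\ge0,\qquad\Phi(x)\ge\Phi(y)+\|x-y\|\quad\forall x\in X.
\]
It follows that $y$ is the only point of slope less than $1$.

For $s\ge k$ we have $|f_s(x_k-y_s)|\le2^{1-s}$. So, for $n\ge k$,
\[
\max_{s\le n}R_s(x_k)\ \le\ \Phi(x_k)\ \le\ \max\Big\{\max_{s\le n}R_s(x_k),\ Q_n(x_k)+2^{1-n}\Big\}.
\]
Both bounds are uniformly computable and converge to $\Phi(x_k)$. Thus $\Phi$ is computable.

Finally, \eqref{twosided} gives $0\le m-m_s\le\frac M2\|y-y_s\|$, and the right side tends to $0$. An oracle computing $y$ therefore computes $m$, and hence the halting set. \hfill$\square$

\subsection{Proof of Theorem \ref{T1}}
$(i)$ A basis of rational vectors identifies $X$ computably with $\R^n$. Let $J(z)$ be the minimizer of $\Phi+\frac12|\cdot-z|^2$, where $|\cdot|$ is the Euclidean norm. For rational $z$, this strongly convex function can be minimized to any precision over a known compact ball, so $J(z)$ is computable. The map $z\mapsto(J(z),z-J(z))$ is continuous from $\R^n$ onto $\gph\partial\Phi$. Hence computable pairs are dense in $\gph\partial\Phi$. Either $(u,0)$ is a solution, or the set \eqref{O} contains a computable pair.
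\smallbreak\noindent
$(ii)$ Suppose first that $\xi(v_t)\to0$ for every computable $\xi\in X^*$. Then the functional \eqref{Phi} has the required property by \eqref{key}, since the empty oracle is not high.

Otherwise, after scaling and a change of sign, there are a computable $\xi\in B_{X^*}$ and a rational $\theta>0$ such that $\xi(v_n)>2\theta$ for infinitely many $n$. For each $s$, search for $j(s)$ such that $f_s:=\xi-\varphi_{j(s)}$ satisfies $|f_s(x_k)|<2^{-s}$ for all $k\le s$. The sequence $(f_s)$ is bounded and tends to $0$ weak$^*$. For each $t$, search for $n(t)$ such that $f_s(v_{n(t)})>\theta$ for all $s\le t$. This search succeeds because $\varphi_j(v_n)\to0$ for each $j$. Then $(v_{n(t)})$ and $(f_s)$ form a computable James system, and Theorem~\ref{T3} provides the functional. \hfill$\square$

\subsection{Proof of Theorem \ref{T4}}
Write $G=\gph\partial\Phi$, let $L$ be a positive rational Lipschitz constant of $\Phi$, and take $(A_j)$ from Lemma~\ref{L1}. Finitely many values of a functional give lower bounds for its norm, but no upper bounds. Uniform convexity converts one into the other, through the midpoint argument that Kakutani \cite{K} used for the Banach--Saks property.

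\begin{lemma}\label{L3}
Let $A$ be any affine minorant of $\Phi$, not necessarily computable, and let $\eta>0$. There is a c.e. set $I$ such that $A$ lies in the closure of $\{A_j:j\in I\}$ and $\|A_j'-A'\|\le\eta$ for all $j\in I$.
\end{lemma}

\begin{proof}
The dual $X^*$ is superreflexive, so by Enflo's theorem \cite{E} it has an equivalent uniformly convex norm $|\cdot|$. Say $\|\cdot\|\le|\cdot|\le K\|\cdot\|$ with $K$ rational. This norm need not be computable. It is weak$^*$ lower semicontinuous because $X$ is reflexive. Choose a rational $\delta\in(0,\frac12]$ such that, for all $R>0$,
\begin{equation}\label{uc}
|\psi_1|\le R,\quad|\psi_2|\le R,\quad\|\psi_1-\psi_2\|>\frac R{2K}\quad\Longrightarrow\quad\Big|\frac{\psi_1+\psi_2}2\Big|\le(1-\delta)R .
\end{equation}
Call a rational $R>0$ \emph{good} if there is a c.e. set $I$ such that $A$ lies in the closure of $\{A_j:j\in I\}$ and $|A_j'-A'|\le R$ for all $j\in I$. The number $2KL$ is good. It suffices to show that $(1-\delta)R$ is good whenever $R$ is. Let $I$ witness that $R$ is good, and call $j,l\in I$ \emph{separated} if $\|A_j'-A_l'\|>R/(2K)$. This is a c.e. relation.

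Suppose that every neighborhood of $A$ contains $A_j$ and $A_l$ for some separated pair $j,l$. Since $A$ has a base of convex neighborhoods, it lies in the closure of the midpoints $(A_j+A_l)/2$ of all separated pairs. These midpoints have a c.e. set of indices. By \eqref{uc}, applied to $A_j'-A'$ and $A_l'-A'$, this set witnesses that $(1-\delta)R$ is good.

Suppose instead that some neighborhood $W$ of $A$ contains no separated pair. The minorants of $\Phi$ are all $L$-Lipschitz. So we may take $W$ to be defined by finitely many strict rational inequalities on the values at rational vectors. Then $I_1=\{j\in I:A_j\in W\}$ is c.e., and $A$ lies in the closure of $\{A_j:j\in I_1\}$. For $j,l\in I_1$ we have $|A_j'-A_l'|\le R/2$. Lower semicontinuity gives $|A_j'-A'|\le R/2\le(1-\delta)R$.
\end{proof}
\noindent
A \emph{basic set} is a subset of $X\times X^*$ defined by finitely many conditions on $(v,\xi)$ of the forms
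\begin{equation}\label{basic}
\|v-x_k\|<q,\qquad\xi(x_k)>q\qquad(q\in\mathbb Q).
\end{equation}
We identify a basic set with its list of conditions, and enumerate these lists effectively as $U_0,U_1,\dots$. The empty list gives the whole space.

\begin{lemma}\label{L4}
Let $(v_0,\xi_0)\in G$ and $\eta>0$. There is a c.e. family $\mathcal F$ of basic sets such that
\begin{itemize}
\item[$(i)$] every basic set containing $(v_0,\xi_0)$ belongs to $\mathcal F$;
\item[$(ii)$] every member of $\mathcal F$ contains a pair $(v,\xi)\in G$ with $\|\xi-\xi_0\|<\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $\eta$ is rational. Apply Lemma~\ref{L3} to $A=\Phi(v_0)+\xi_0(\cdot-v_0)$ and $\eta/2$. Put a basic set $U$ into $\mathcal F$ if there are $j\in I$, a rational vector $y$ and a rational $r\in(0,\eta/2)$ such that
\[
\Phi(y)-A_j(y)<r^2
\]
and such that each condition \eqref{basic} defining $U$ holds in the corresponding stronger form
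\[
\|y-x_k\|+r<q,\qquad A_j'(x_k)-r\|x_k\|>q .
\]
This family is c.e. If $(v_0,\xi_0)\in U$, the requirements are met by choosing first $r$ small, then $y$ close to $v_0$, and then $A_j$ close to $A$. This proves $(i)$.

For $(ii)$, apply the classical theorem to the nonnegative functional $\Phi-A_j$ at $y$, with $\varepsilon=r^2$ and $\lambda=r$. It gives $(v,\xi)\in G$ with $\|v-y\|\le r$ and $\|\xi-A_j'\|\le r$. This pair lies in $U$, and $\|\xi-\xi_0\|\le r+\eta/2<\eta$.
\end{proof}
\noindent
The proof of the theorem is now a category argument, of the kind commonly used in computability theory to avoid cones of Turing degrees. If $u$ minimizes $\Phi$, the solution $(u,0)$ is computable and we are done. Otherwise let $O$ be as in \eqref{O}, with the norm topology, and put
\[
\Omega:=\{(p,z)\in\N^\N\times O:\ z\in U_{p(n)}\text{ for all }n\}.
\]
The set $G$ is norm closed, so $\Omega$ is a nonempty $G_\delta$ subset of a complete metric space. It is therefore a Baire space. Its topology has a base of \emph{cells}
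\[
[\sigma,V]:=\{(p,z)\in\Omega:\ p\text{ extends }\sigma,\ z\in V\},
\]
where $\sigma$ is a finite string and $V\subseteq O$ is open. A cell is nonempty exactly when $V$ meets $U_\sigma:=\bigcap_nU_{\sigma(n)}$.
\smallbreak\noindent
\emph{Generically, $p$ computes $z$.} Fix $l$. If a cell $[\sigma,V]$ contains a point $(p,z)$ with $z\in U_l$, then appending $l$ to $\sigma$ gives a nonempty subcell. So the set of $(p,z)$ such that $z\in U_l$ but $l$ is not a value of $p$ is nowhere dense. Outside a meager set, then, $p$ lists exactly the basic sets containing $z=(v,\xi)$. Such a list computes $v$, and it computes $\xi(x_k)$ from the lower bounds for $\xi(x_k)$ and $\xi(-x_k)$.
\smallbreak\noindent
\emph{Generically, $p$ computes no selector.} Fix an oracle program $\Gamma$, and let $E_\Gamma$ be the set of $(p,z)\in\Omega$ such that $\Gamma^p$ is a selector of $(S_n)$. We show that $E_\Gamma$ is nowhere dense. Let $[\sigma,V]$ be a cell containing a point $(p_0,z_0)\in E_\Gamma$, where $z_0=(v_0,\xi_0)$. Choose $\eta>0$ and a basic set $U\ni z_0$, given by a small ball in the first variable, such that
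\[
(v,\xi)\in G\cap U,\quad\|\xi-\xi_0\|<\eta\quad\Longrightarrow\quad(v,\xi)\in V.
\]
Take $\mathcal F$ from Lemma~\ref{L4}, and call a string $\tau$ \emph{safe} if it extends $\sigma$ and $U\cap U_\tau\in\mathcal F$. The safe strings form a c.e. set. By Lemma~\ref{L4}$(i)$, all sufficiently long initial segments of $p_0$ are safe. By Lemma~\ref{L4}$(ii)$, the cell $[\tau,V]$ is nonempty for every safe $\tau$.

For each $n$, search for a safe $\tau_n$ such that $\Gamma^{\tau_n}(n)$ halts. The search succeeds because $\Gamma^{p_0}$ is total. The function $n\mapsto\Gamma^{\tau_n}(n)$ is computable, so it is not a selector. Hence $\Gamma^{\tau_n}(n)\notin S_n$ for some $n$, and $[\tau_n,V]$ is a nonempty subcell of $[\sigma,V]$ disjoint from $E_\Gamma$.
\smallbreak\noindent
There are countably many programs $\Gamma$. By Baire's theorem, there is $(p,z)\in\Omega$ such that $p$ computes the solution $z$ and no selector. \hfill$\square$

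\subsection{Proof of Proposition \ref{P1}}
Being a problem and being a solution are arithmetical properties of the codes, so they have their true meaning in every $\omega$-model.

By the low basis theorem \cite{JS}, there is an $\omega$-model of $\mathsf{WKL}_0$ all of whose sets are low; see \cite[Section VIII.2]{S}. It contains no high set. It does contain the problem given by the functional of Theorem~\ref{T2} on $\ell^2$, with $u=0$, a rational $\varepsilon>\Phi(0)$ and $\lambda=2\varepsilon$. By that theorem, it contains no solution of this problem.

For the second model, let $(S_n)$ be the sequence whose selectors are the diagonally noncomputable functions. The empty oracle computes no selector. Suppose that $Z$ computes no selector, and consider a $Z$-computable problem. Theorem~\ref{T4}, relative to $Z$, gives $Z_1\ge_TZ$ that computes a solution and still no selector. Iterating with the usual bookkeeping, we obtain an increasing sequence of oracles computing no selector, such that every problem computable from one of them has a solution computable from a later one. The sets computable from some member of the sequence form an $\omega$-model of $\mathsf{RCA}_0+\mathsf{BR}(\ell^2)$ with no diagonally noncomputable function. The $\{0,1\}$-valued diagonally noncomputable functions are the paths of an infinite computable binary tree, so weak K\H onig's lemma fails in this model.

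Thus $\mathsf{BR}(\ell^2)$ is not provable in $\mathsf{RCA}_0$, and it implies none of the other four systems, each of which contains $\mathsf{WKL}_0$. \hfill$\square$

\subsection{Proof of Proposition \ref{P2}}
Take $\Theta$, $C$ and $h$ from Proposition~\ref{core} and its proof, with $X=\ell^2$. The set
\[
B:=\{(x,r)\in\ell^2\times\R:\ \Theta(x)+|r|\le1\}
\]
is closed, bounded, convex and symmetric, and has nonempty interior. It is therefore the unit ball of a space $Y$ isomorphic to $\ell^2$. Since $\Theta$ is convex, continuous and zero at the origin, the inequalities $\|(x,r)\|_Y<1$ and $\|(x,r)\|_Y>1$ are equivalent to $\Theta(x)+|r|<1$ and $\Theta(x)+|r|>1$, respectively. Applying this to rational multiples of rational vectors shows that the norm of $Y$ is computable.

Consider the functionals $(x,r)\mapsto\xi(x)+\gamma r$ with $0<\|\xi\|<\gamma$. They form an open set that contains computable functionals. For $(x,r)\in B$,
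\[
\xi(x)+\gamma r\le\xi(x)+\gamma-\gamma\dist(x,C)\le h(\xi)+\gamma-(\gamma-\|\xi\|)\dist(x,C).
\]
The value $h(\xi)+\gamma$ is attained on $C\times\{1\}\subseteq B$. So at any point $(x,r)$ where the norm of the functional is attained, $x\in C$ and $\xi(x)=h(\xi)$. By Lemma~\ref{L2} and Proposition~\ref{core}$(ii)$, such an $x$ is not computable. \hfill$\square$

\subsection{Proof of Proposition \ref{P3}}
We may assume that $\kappa$ is rational. By the error bound, every point of slope less than $\kappa$ is a minimizer. Consider the problem with $u=0$, a rational $\varepsilon>\Phi(0)-\min\Phi$ and $\lambda=2\varepsilon/\kappa$. Let $S_n$ be the set of codes of the rationals within $2^{-n}$ of $\min\Phi$. Every oracle computing a solution of this problem computes a minimizer, and hence a selector of $(S_n)$. By Theorem~\ref{T4}, there is a computable selector. Thus $\min\Phi$ is computable.

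We can now search successively for rational vectors $y_n$ with
\[
\Phi(y_n)<\min\Phi+\kappa2^{-n},\qquad\|y_{n+1}-y_n\|<2^{-n}.
\]
Each search succeeds, because the first inequality implies $\dist(y_n,\argmin\Phi)<2^{-n}$. The limit of $(y_n)$ is a computable minimizer. \hfill$\square$

\end{document}
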